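# Community Recovery in Autoregressive Multilayer Networks with Arbitrarily Dependent Edges: Optimal Rates and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for community recovery in dynamic multilayer networks usually assume that distinct edges evolve independently, or that their dependence follows a given model. We show that neither assumption is needed. It suffices that nodes of the same community are exchangeable and that the process forgets its past. Without assuming stationarity, we give a polynomial-time online algorithm whose time to exact recovery is of minimax order. For stationary processes in which each pair of nodes follows the autoregressive multilayer stochastic block model, with different pairs coupled in an unknown way, we determine the sharp threshold for exact recovery in the weak-signal regime and attain it in polynomial time. The threshold depends on the connectivity only through the contrasts $B_{aa}-2B_{ab}+B_{bb}$. For balanced planted partitions it equals the threshold for independent edges, including the constant.

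## 1 Introduction

A dynamic multilayer network records, at successive times, which pairs in a fixed population are linked in each of several relations. A basic task is to find the groups of nodes that behave alike. Wang, Xu and Yu (2026) studied this task in the first-order autoregressive multilayer stochastic block model (AR(1)-MSBM), where every edge is a two-state Markov chain whose transition probabilities depend on the communities of its endpoints. Their analysis needs these chains to be independent. They close by asking for a theory that allows dependence between edges and longer lags.

Such dependence is common. In a trade network, a recession affects all links of a country at once, and two countries with a common partner are more likely to begin trading. This raises three difficulties. First, the mechanism is unknown, so no likelihood is available. Second, shocks create large eigenvalues unrelated to the communities. Third, dependence appears to remove the benefit of a large network, since $d$ edges that move together are worth only one observation.

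We show that much of this benefit survives, and we determine what is lost. Consider two equal communities, with degrees of order $d$, in a process that forgets its past after $\tau$ steps. Suppose that the edge probabilities within and between communities differ by a small relative amount $\varepsilon$. Counting one observation per node every $\tau$ steps suggests that exact recovery takes $\tau\varepsilon^{-2}\log n$ snapshots. For horizons polynomial in $n$, the correct order under the worst dependence is
$$
\tau\Big(\frac1{d\varepsilon^2}+\frac1\varepsilon\Big)\log n .
$$

The reason is a dichotomy forced by symmetry. Outside the span of the community indicators, the second moment of the noise is spread evenly over order $n$ directions, so it is small in each of them. Along that span the noise can be very large, but then the noise itself points to the communities.

### 1.1 Related literature

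**Autoregressive networks.** Jiang, Li and Yao (2023) introduced the autoregressive block model. Wang, Xu and Yu (2026) added layers, non-stationarity and online estimation. Chang et al. (2026) estimate specified transition models in which an edge depends on the past of other edges. Dufour and Olhede (2026) allow general edge processes that are independent given latent node variables.

**Recovery thresholds.** Sharp thresholds for independent edges are due to Abbe, Bandeira and Hall (2016), Mossel, Neeman and Sly (2016) and Abbe and Sandon (2015). Avrachenkov, Dreveton and Leskelä (2020) treat independent Markov edges.

**Communities with dependent edges.** Yuan and Qu (2021) model correlations within communities by a Bahadur expansion, and Shi et al. (2026) use a multilayer probit model. Bhattacharyya and Chatterjee (2020) allow dependent layers with conditionally independent edges. We know of no earlier minimax rate or sharp threshold for unspecified dependence between edges.

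**Methods.** Block exchangeability has been used to cluster the coordinates of a random vector (Perreault, Duchesne and Nešlehová, 2019; see also Bunea et al., 2020). We borrow the averaging of spectral projectors from Fan et al. (2019) and Arroyo et al. (2021), and the centering of hollow matrices from Székely and Rizzo (2014). Squared matrices with the diagonal removed appear in Lei and Lin (2023), and nodewise refinement of a preliminary clustering in Gao et al. (2017). That correlations can carry information about communities was noted by Yuan and Qu (2021).

### 1.2 List of contributions

Firstly, Theorem 1 gives an online exact recovery guarantee under unknown dependence across edges, layers and lags. It needs no stationarity, no bound on the number of changes and no rank condition.

Secondly, Proposition 2 gives a matching lower bound for each connectivity matrix with comparable entries and weakly separated rows. It also identifies the differences between communities that dependence can hide.

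Lastly, Theorem 3 finds the sharp threshold, for any fixed number of communities, when independence between pairs of nodes is dropped from the stationary AR(1)-MSBM.

### 1.3 Notation and organization

We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product and $e_i$ for a standard basis vector. A matrix is *hollow* if it is symmetric with zero diagonal. A *tuple* is a list $X=(X^f)_{f\in[J]}$ of hollow $n\times n$ matrices. Its entries $X_{ij}$ lie in $\mathbb R^J$. Matrix operations act on each component, and $\|X\|_{\rm F}^2=\sum_f\|X^f\|_{\rm F}^2$.

Labels $z\in[K]^n$ define communities $\mathcal C_a$ with sizes $n_a$ and indicator vectors $1_a$. Throughout, $\min_an_a\ge n/k$ for a known integer $k\ge2$, so $K\le k$. Let $\mathcal G$ be the group of node permutations that preserve every community. A random object is *invariant* if $\mathcal G$ preserves its law. A *coarsening* is a partition of $[n]$ whose cells are unions of communities. *Exact recovery* means returning the partition $\mathcal C=\{\mathcal C_1,\dots,\mathcal C_K\}$. For a symmetric array $B$, put
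$$\partial_{ab}B=B_{aa}-2B_{ab}+B_{bb}.$$

Section 2 treats the general model, Section 3 gives the sharp threshold and Section 4 discusses limitations. Proofs are in the appendices.

## 2 Optimal community recovery under dependence and non-stationarity

**Definition 1** (Dependent-edge multilayer stochastic block model). Let $\mathbf A^t=(A^t_l)_{l\in[L]}$, $0\le t\le T$, be tuples of adjacency matrices. They follow the model with integer memory $\tau\ge1$ and degree bound $d\ge1$ if the following hold.

1. The process $(\mathbf A^t)_{t\le T}$ is invariant.
2. For every $t$, the joint law of $(\mathbf A^s)_{s\le t}$ and $(\mathbf A^s)_{s\ge t+\tau}$ is within $(nT)^{-3}$ in total variation of the product of their laws.
3. With probability at least $1-(nT)^{-3}$, all degrees in all layers and at all times are at most $d$.

Condition 1 says what a community is. Without a condition like 2, a node attribute drawn once and kept forever could not be told apart from a label. Condition 3 is void for $d=n$. Edges need not be independent even given the past.

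The AR(1)-MSBM, stationary or not, satisfies the definition with $\tau=O(\log(nLT))$ when its initial state is invariant. So do many models with feedback. For example, take one layer with block-constant $\Theta^t$ and $\Delta^t\ge\Delta_0$. Given the past, let present edges dissolve independently with probabilities $\Delta^t_{ij}$, and let absent edges form independently with probabilities
$$
\min\Big\{\Theta^t_{ij}+\gamma\sum_u\frac{A^{t-1}_{iu}A^{t-1}_{uj}}{\deg^{t-1}(u)},\ 1-\Delta^t_{ij}\Big\},
$$
where $0/0=0$. Flipping one edge changes these triadic closure terms by at most $3\gamma$ in total. A coupling therefore contracts the expected Hamming distance by the factor $1-\Delta_0+3\gamma$. For fixed $\gamma<\Delta_0/3$, this gives $\tau=O(\log(nT))$.

### 2.1 An online learning algorithm

We use the tuples
$$X(t)=L^{-1/2}\big(A_l^t,\ A^t_l\circ A_l^{t-1}\big)_{l\in[L]},$$
whose second components capture differences that appear only in the transition probabilities. We sample them as $X_s=X(s(\tau+1))$, $s\ge1$. A *window of length $m$* is a set of indices $\{(r-1)m+1,\dots,rm\}$.

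**Centering.** For a partition $\mathcal S$, let $Q$ be the projection onto the vectors that sum to zero on every cell. For hollow $X$, let $\widetilde X$ be its orthogonal projection onto the space of hollow matrices $Y$ with $Y=QYQ$.

**Splitting.** The routine $\mathrm{Split}(\mathcal S;Y_1,\dots,Y_R)$ takes a partition and $R$ tuples. It uses a small constant $\eta=\eta(k)$.

- **Stage I: Spectral summaries.** For each $r$, set
$$G_r=\sum_f(\widetilde Y_r^f)^2,\qquad F_r=\sum_fQY_r^f(I-Q)Y_r^fQ .$$
Let $\Pi_r$ be the spectral projector of $G_r$ for the eigenvalues strictly above its $(\lfloor\eta n\rfloor+1)$th largest. Put $\Gamma_r=(\Pi_r+F_r/\operatorname{tr}F_r)/2$.
- **Stage II: A direction.** Assign each $r$ to $I_1$ or $I_2$ by a fair coin. Let $u$ be a leading unit eigenvector of $\widehat\Gamma=(2/R)\sum_{r\in I_1}\Gamma_r$. Obtain $g$ by clipping the entries of $\sqrt{n/k}\,u$ to $[-1,1]$.
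- **Stage III: Cuts.** Put $y_i=(2/R)\sum_{r\in I_2}\psi((\Gamma_rg)_i)$, where $\psi$ clips to $[-\eta^{-1/2},\eta^{-1/2}]$. Sort the $y_i$ within each cell and cut at every gap longer than $\eta^{1/4}$. If this would create a cell with fewer than $n/k$ nodes, make no cut.

The routine Refine repeats Split on the same tuples, with new coins, until no cut is made.

> **Algorithm 1.** Input $k$, $\tau$ and $R=\lceil C_R\log(nT)\rceil$. Start from the partition $\{[n]\}$. For each $m\in\{1,2,4,\dots\}$, keep the averages of $X_s$ over the last $R$ completed windows of length $m$. Whenever such a window is completed and $R$ averages are available, apply Refine to them and the current partition. At time $t$, output the current partition $\widehat{\mathcal S}^t$.

The algorithm does not use $K$ or $d$. It runs in polynomial time and stores $O(n^2LR\log t)$ numbers.

### 2.2 Theoretical guarantees of Algorithm 1

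Let $Y$ be the average over a window. By invariance, $\mathbb EY_{ij}=B_{z_iz_j}\in\mathbb R^{2L}$ for $i\ne j$. For $a\neq b$, define the *interaction contrast* $\chi_{ab}$, the *row contrast* $\zeta_{ab}$ and the required window length $\mathfrak m_{ab}$ by
$$
\chi_{ab}=n\|\partial_{ab}B\|,\qquad \zeta_{ab}=n\max_c\|B_{ac}-B_{bc}\|,\qquad
\mathfrak m_{ab}=\min\Big\{\frac d{\chi_{ab}^2}+\frac d{\chi_{ab}},\ \frac{d^2}{\zeta_{ab}^2}\Big\}.\tag{1}
$$
These quantities may differ from window to window.

**Theorem 1.** *There are constants $\eta,C_R,C_*>0$, depending only on $k$, with the following property. Under Definition 1 with $n\ge C_*$, with probability at least $1-(nT)^{-1}$, both statements below hold for all $t\le T$.*

1. *$\widehat{\mathcal S}^t$ is a coarsening.*
2. *Communities $a\ne b$ lie in different cells of $\widehat{\mathcal S}^t$ if, for some dyadic $m$, some $R$ consecutive windows of length $m$ completed by time $t$ include at least $R/2$ windows satisfying*
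$$m\ge C_*\,\mathfrak m_{ab}.\tag{2}$$

So the output never divides a community, however weak the signal. The connectivity may change in every window, its contrasts may change sign between windows, and half of the windows may be uninformative. If the means are constant in time, recovery is exact once
$$
t\ge C\tau\log(nT)\max_{a\ne b}\mathfrak m_{ab}.\tag{3}
$$

For comparison, take the stationary AR(1)-MSBM with fixed $K$, $L$ and parameters. The exact recovery condition of Wang, Xu and Yu (2026) requires $t\gtrsim\sqrt n$, whereas (3) requires $t\gtrsim\log^2(nT)$. The stochastic term in their bound improves with $L$. No such gain is possible under Definition 1, since the layers may be identical.

#### 2.2.1 Minimax lower bounds

Fix proportions $\alpha_a>1/k$ that sum to one, and let $\mathcal Z$ contain the labelings with $|n_a-\alpha_an|\le n/\log n$ for all $a$. Let $B\in[\rho/4,\rho/2]^{K\times K}$ be symmetric, with $\rho\le1$ and $d=n\rho$. Let $\mathcal Q_z$ be the class of processes in Definition 1 with $\mathbb P\{(A^t_l)_{ij}=1\}=B_{z_iz_j}$ for all $t$, $l$ and $i\ne j$. Compute (1) from this scalar array $B$, which may depend on $n$.

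**Proposition 2.** *There are absolute constants $c,C>0$ such that the following holds. Suppose that $d\ge C\log(nT)$, and that some pair satisfies $0<\zeta_{ab}\le cd$ and $T\le c\,\tau\,\mathfrak m_{ab}\log n$. Then, as $n\to\infty$,*
$$
\inf_{\widehat{\mathcal S}}\ \sup_{z\in\mathcal Z}\ \sup_{\mathbb P\in\mathcal Q_z}\mathbb P\{\widehat{\mathcal S}\ne\mathcal C\}\to1 .
$$

The contrasts in Theorem 1 are at least those of the scalar array, so (3) applies throughout $\mathcal Q_z$. For horizons polynomial in $n$, the two bounds match up to a constant.

The two contrasts play different roles. When $\chi_{ab}\asymp\zeta_{ab}\lesssim1$, we have $\mathfrak m_{ab}\asymp d/\zeta_{ab}^2$, the usual order for independent edges. When $\chi_{ab}=0$, dependence costs a full factor $d$.

## 3 The sharp threshold for community recovery under stationarity

We now keep the law that the AR(1)-MSBM assigns to each pair of nodes, and drop only the independence between pairs. Fix $K\ge2$, $L$ and $\alpha$. Fix also symmetric $K\times K$ matrices $U_l,V_l$ and numbers $\vartheta_l,\mu_l>0$ with $\vartheta_l+\mu_l<1$. For $\rho=\rho_n\in(0,1]$ and $\varepsilon=\varepsilon_n>0$, put $\theta_l=\rho\vartheta_l$ and $p_l=\theta_l/(\theta_l+\mu_l)$. The formation and dissolution probabilities are
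$$
\mathbf W_{a,b,l}=\theta_l+\rho\varepsilon(U_l)_{ab},\qquad \mathbf M_{a,b,l}=\mu_l+\varepsilon(V_l)_{ab}.\tag{4}
$$

**Definition 2** (Marginal AR(1)-MSBM). The class $\mathcal P_z$ consists of the strictly stationary processes that satisfy Definition 1 with $d=C_0n\rho$ and have the following marginals. For each pair $i<j$, its $L$ edge processes are independent Markov chains with formation probabilities $\mathbf W_{z_i,z_j,l}$ and dissolution probabilities $\mathbf M_{z_i,z_j,l}$.

Here $C_0$ is any sufficiently large constant.

**Assumption 1.** (i) For every $a\ne b$, some $\partial_{ab}U_l$ or $\partial_{ab}V_l$ is nonzero. (ii) $n\rho\ge\log(nT)$ and $\tau\ge C_0\log(nT)$. (iii) $\tau n\rho\varepsilon\to0$.

Part (ii) ensures that $\mathcal P_z$ contains the model with independent edges. Part (iii) is the weak-signal condition. Apart from the factor $\tau$, it says that $d/\chi_{ab}^2$ dominates $d/\chi_{ab}$ in (1).

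### 3.1 A three-stage algorithm

Choose sequences $\ell$, $\nu$ and $\omega$ as follows. The integer $\ell$ satisfies $\ell/\tau\to\infty$ and $\ell^2n\rho\log n/T\to0$. Put
$$
N=\lfloor T/(\ell+\tau)\rfloor,\qquad \sigma=\sqrt{\log n/N},\qquad D=\sqrt{n\rho\ell},
$$
so that $D\sigma\to0$. Let $\nu\to0$ with $\nu\log n\to\infty$ and $D\sigma/\nu^2\to0$. Let $\omega\to\infty$ with $\omega D\sigma\to0$ and $\omega/n\to0$. At the horizons considered below, Assumption 1 makes these choices possible.

For an edge of layer $l$ with consecutive states $x,x'$, define the two scores
$$
\frac{(1-x)(x'-\theta_l)}{\sqrt{(1-p_l)\theta_l(1-\theta_l)}},\qquad
\frac{x(1-x'-\mu_l)}{\sqrt{p_l\mu_l(1-\mu_l)}}.\tag{5}
$$
Take $N$ blocks of $\ell$ consecutive transitions, separated by $\tau$ steps. In this section, $X_s$ is the tuple of $2L$ matrices obtained by summing (5) over block $s$ and dividing by $\sqrt{n\ell}$.

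> **Algorithm 2.** Each stage uses its own blocks.
>
> **Stage I: Splitting along strong dependence.** Apply Refine to $\{[n]\}$ with $\lceil C_R\log n\rceil$ averages of $\lceil D^2\rceil$ tuples each. Call the result $\mathcal S$, and center the remaining tuples with respect to it.
>
> **Stage II: Preliminary clusters.** Average the next $\lceil\nu N\rceil$ centered tuples and take a best rank-$K$ approximation of each component. Represent node $i$ by its rows in these matrices, followed by $\sigma/\sqrt n$ times the vector in $\{0,1\}^{|\mathcal S|}$ that indicates its cell. Run a constant-factor approximation to $K$-means. Intersect each cluster with the cell that contains most of it, obtaining $\widehat{\mathcal C}_1,\dots,\widehat{\mathcal C}_K$.
>
> **Stage III: Pairwise comparisons.** For clusters $a\ne b$ in one cell, put $g=n\big(1_{\widehat{\mathcal C}_a}/|\widehat{\mathcal C}_a|-1_{\widehat{\mathcal C}_b}/|\widehat{\mathcal C}_b|\big)$. For each remaining centered tuple $\widetilde X$, form $\Phi_i=(\Phi_i^{(1)},\omega\sigma\Phi_i^{(2)})$, where
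> $$\Phi^{(1)}_i=\big((\widetilde X^fg)_i\big)_f,\qquad \Phi_i^{(2)}=\Big(\sum_{u\in\widehat{\mathcal C}_r}\sum_{j\ne i}\widetilde X^f_{iu}\widetilde X^{f'}_{uj}g_j\Big)_{r\in\{a,b\},\,f,\,f'}.$$
> Let $\bar\Phi_i$ be the average over these tuples, and let $\widehat{\mathsf m}_r$ be the coordinatewise median of $\bar\Phi_i$ over $i\in\widehat{\mathcal C}_r$. At node $i$, the winner is the cluster whose median is closer to $\bar\Phi_i$. Assign $i$ to the cluster in its cell that wins all its comparisons, or arbitrarily if there is none.

The algorithm uses $K$, $k$, $\tau$, $\rho$ and the baselines $\theta_l,\mu_l$. It does not use $U_l$, $V_l$, $\varepsilon$ or any description of the dependence.

### 3.2 Theoretical guarantees of Algorithm 2

Put $q_{ab}=1/\alpha_a+1/\alpha_b$ and
$$
I_{ab}=\sum_{l=1}^L\Big\{\frac{(1-p_l)(\partial_{ab}\mathbf W_{:,:,l})^2}{\theta_l(1-\theta_l)}+\frac{p_l(\partial_{ab}\mathbf M_{:,:,l})^2}{\mu_l(1-\mu_l)}\Big\},\qquad
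T_*=\max_{a\ne b}\frac{8\,q_{ab}\log n}{n\,I_{ab}}.
$$

**Theorem 3.** *Fix $\lambda>0$, let $T=\lfloor\lambda T_*\rfloor$ and suppose that Assumption 1 holds.*

1. *If $\lambda>1$, the polynomial-time Algorithm 2 satisfies $\sup_{z\in\mathcal Z}\sup_{\mathbb P\in\mathcal P_z}\mathbb P\{\widehat{\mathcal S}\ne\mathcal C\}\to0$.*
2. *If $\lambda<1$, then $\inf_{\widehat{\mathcal S}}\sup_{z\in\mathcal Z}\sup_{\mathbb P\in\mathcal P_z}\mathbb P\{\widehat{\mathcal S}\ne\mathcal C\}\to1$, where the infimum is over all estimators.*

The threshold does not involve $\tau$. Since $T_*\asymp\log n/(n\rho\varepsilon^2)$, Assumption 1(iii) is equivalent to $T_*\gg\tau^2n\rho\log n$. With logarithmic degrees and memory, this covers all polynomial horizons much larger than $\log^4n$.

In a balanced planted partition, the $\alpha_a$ are equal and each $U_l,V_l$ has one diagonal and one off-diagonal value. The process used to prove part 2 is then the AR(1)-MSBM itself. Hence **for balanced planted partitions, independent edges are least favorable**: no admissible dependence raises the threshold, even by a constant factor.

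In general, dependence can hide everything except the interaction contrast. For instance, take two equal communities with $U_l=\operatorname{diag}(1,0)$ and $V_l=0$. The information $nI_{12}/q_{12}$ per snapshot is then half of the Fisher information that independent edges provide about one label.

## 4 Discussion

We have determined the minimax order of the time to exact recovery under unspecified edge dependence, and the sharp constant for weak stationary signals. Several questions remain.

Firstly, we do not know the sharp constant when Assumption 1(iii) fails. Secondly, the dependence of our constants on $k$ has not been optimized, and the algorithms have not been tested numerically. Thirdly, both algorithms need an upper bound on the memory, and Algorithm 2 needs the baseline transition probabilities. Lastly, memberships are fixed over time, and persistent differences between nodes of one community are excluded.

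## References

Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62.

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. E. and Vogelstein, J. T. (2021). Inference for multiple heterogeneous networks with a common invariant subspace. *J. Mach. Learn. Res.* 22.

Avrachenkov, K., Dreveton, M. and Leskelä, L. (2020). Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.

Bhattacharyya, S. and Chatterjee, S. (2020). General community detection with optimal recovery conditions for multi-relational sparse networks with dependent layers. arXiv:2004.03480.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34. arXiv:2201.05142.

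Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* 48.

Chang, J., Fang, Q., Kolaczyk, E. D., MacDonald, P. W. and Yao, Q. (2026). Autoregressive networks with dependent edges. arXiv:2404.15654.

Dufour, C. and Olhede, S. C. (2026). Decorated graphons for temporal network estimation. arXiv:2607.23145.

Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18.

Jiang, B., Li, J. and Yao, Q. (2023). Autoregressive networks. *J. Mach. Learn. Res.* 24.

Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.* 118.

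Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Mossel, E., Neeman, J. and Sly, A. (2016). Consistency thresholds for the planted bisection model. *Electron. J. Probab.* 21.

Perreault, S., Duchesne, T. and Nešlehová, J. G. (2019). Detection of block-exchangeable structure in large-scale correlation matrices. *J. Multivariate Anal.* 169.

Shi, D., Zhang, H., Wang, T. and Wang, J. (2026). A multilayer probit network model for community detection with dependent edges and layers. arXiv:2601.09161.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, F., Xu, H. and Yu, Y. (2026). Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156.

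Yuan, Y. and Qu, A. (2021). Community detection with dependent connectivity. *Ann. Statist.* 49.

# Appendices

## A Technical details for results in Section 2

Constants depend only on $k$ unless stated otherwise, and $n$ is large. Put $H_a=\operatorname{diag}(1_a)-1_a1_a^\top/n_a$ and $H=\sum_aH_a$. Then $I-H$ projects onto the vectors that are constant on communities. For a coarsening, $P=Q-H$ is a projection of rank less than $k$, and centering commutes with the action of $\mathcal G$.

### A.1 Additional results

**Lemma 4** (Symmetry). *Let $\Sigma$ be a deterministic symmetric matrix.*

*(a) If $\Sigma$ is invariant, then $\Sigma=(I-H)\Sigma(I-H)+\sum_a\kappa_aH_a$ for scalars $\kappa_a$. If also $\Sigma\succeq0$, then $\|H\Sigma H\|\le2k\operatorname{tr}\Sigma/n$.*

*(b) If $\Sigma\succeq0$ is invariant under the permutations in $\mathcal G$ that fix a node $i$, then $(Hg)^\top\Sigma Hg\le C\|g\|_\infty^2\operatorname{tr}\Sigma$ for all $g$.*

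**Lemma 5** (Centering). *Fix a coarsening.*

*(a) For hollow $X$, we have $\widetilde X=Q(X+\operatorname{diag}x)Q$ with $\|x\|\le C\|X\|_{\rm F}/\sqrt n$. Centering multiplies the spectral norm and the largest absolute row sum by at most $12$.*

*(b) Let $M$ be a deterministic invariant tuple. Let $B_{ab}$ and $\widetilde B_{ab}$ be the off-diagonal values of $M$ and $\widetilde M$. Then $n\|\widetilde B_{ab}\|\le C\|\widetilde MP\|_{\rm F}$ for all $a,b$. If $a,b$ share a cell, then $\partial_{ab}\widetilde B=\partial_{ab}B$ and*
$$n\max_c\|B_{ac}-B_{bc}\|\le C\big(\|\widetilde MP\|_{\rm F}+\|QM(I-Q)\|_{\rm F}\big).$$

The next lemma is the dichotomy described in the introduction. Its quantity $\mathcal E$ counts signal and noise together.

**Lemma 6** (One window). *Fix a coarsening and $\eta\in(0,1)$. Let $X_1,\dots,X_m$ be independent invariant tuples with $X_s=QX_sQ$, $\sum_f\|X_s^f\|^2\le D^2$ and $\mathbb E\|X_s\|_{\rm F}^2\le nv$, where $v>0$. Let $Y$ be their average, and form $\Pi$ from $G=\sum_f(Y^f)^2$ as in Split. There is $C_1=C_1(k,\eta)$ such that, if $n\ge C_1$ and*
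$$\mathcal E:=\mathbb E\|YP\|_{\rm F}^2\ge C_1\Big(\frac vm+\frac{D^2}{m^2}\Big),$$
*then $\mathbb E\operatorname{tr}(P\Pi)\ge1/3200$.*

**Lemma 7** (Splitting). *There is $\eta=\eta(k)>0$ with the following property. Fix a coarsening. Let $\Gamma_1,\dots,\Gamma_R$ be independent and invariant, with $0\preceq\Gamma_r\preceq Q$ and $\operatorname{tr}\Gamma_r\le\eta n$. If $R\ge C\log(n/\delta)$, then with probability at least $1-\delta$, Stages II and III of Split divide no community, and they make a cut if $R^{-1}\sum_r\mathbb E\operatorname{tr}(P\Gamma_r)\ge10^{-5}$.*

**Lemma 8** (Erasures). *Let the labels in a set $\mathcal U$ be independent and uniform on $\{a,b\}$. Suppose that the data are a function of $(O_0,(O_i)_{i\in\mathcal U},O_*)$, where:*

- *$O_0$ is independent of the labels;*
- *given $O_0$ and the labels, the $O_i$ are independent with laws $P_{z_i}(\cdot\mid O_0)$, and $1-\mathrm{TV}(P_a,P_b)\ge p$ for every value of $O_0$;*
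- *changing one label changes the conditional law of $O_*$, given everything else, by $o(1)$ in total variation, uniformly.*

*If $p|\mathcal U|\to\infty$, then every estimator finds all the labels with probability $o(1)$.*

Both lower bounds use one decomposition. For fixed $a\ne b$, define $h\in\mathbb R^K$ by $h_a=\alpha_b/(\alpha_a+\alpha_b)$, $h_b=h_a-1$ and $h_c=0$ otherwise. For a symmetric matrix $B$, put $w=B(e_a-e_b)-(\partial_{ab}B)h$ and define $B^0$ by
$$
B=B^0+hw^\top+wh^\top+(\partial_{ab}B)\,hh^\top.\tag{6}
$$
Since $h_a-h_b=1$, we have $w_a=w_b$ and $B^0(e_a-e_b)=0$. Given independent variables $\xi_i$ with means $h_{z_i}$, set
$$
B[\xi]_{ij}=B^0_{z_iz_j}+\xi_iw_{z_j}+w_{z_i}\xi_j+(\partial_{ab}B)\,h_{z_i}h_{z_j}.\tag{7}
$$
Then $\mathbb EB[\xi]_{ij}=B_{z_iz_j}$. For fixed $\xi$, changing $z_i$ from $b$ to $a$ changes (7) by exactly $(\partial_{ab}B)h_{z_j}$.

### A.2 Proof of Theorem 1

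**Step 1: Reduction to independent tuples.** Replace $X_s$ by zero if the degree bound fails in either of its snapshots. This preserves invariance and changes the data with probability at most $(nT)^{-3}$. It changes the contrasts by at most $Cn(nT)^{-3}$. This is negligible, since the contrast responsible for (2) is at least $1/T$.

By repeated use of condition 2, the law of $(X_s)_s$ is within $T(nT)^{-3}$ of the product of its marginals. We may therefore take the $X_s$ to be independent and invariant, with $\sum_f\|X_s^f\|^2\le2d^2$ and $\|X_s\|_{\rm F}^2\le2nd$. Fix $\eta$ as in Lemma 7.

**Step 2: A window satisfying (2).** Fix a coarsening in which $a,b$ share a cell. Let $Y$ be the window average, and put
$$\mathcal E=\mathbb E\|\widetilde YP\|_{\rm F}^2,\qquad Z=QY(I-Q),\qquad\mathcal F=\|\mathbb EZ\|_{\rm F}^2.$$
Lemma 5(b) and Jensen's inequality give $\chi_{ab}^2\le C\mathcal E$ and $\zeta_{ab}^2\le C(\mathcal E+\mathcal F)$. Condition (2) implies
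$$
\chi_{ab}^2\ge\frac{C_*}2\Big(\frac dm+\frac{d^2}{m^2}\Big)\quad\text{or}\quad\zeta_{ab}^2\ge\frac{C_*d^2}m .
$$
For large $C_*$, therefore, either Lemma 6 applies to the tuples $\widetilde X_s$, or $\mathcal F\ge16kd^2/m$.

In the second case, $\mathbb E\|Z-\mathbb EZ\|_{\rm F}^2\le2kd^2/m\le\mathcal F/8$, and $H\,\mathbb EZ=0$ by Lemma 4(a). With probability at least $1/2$, we then have $\|PZ\|_{\rm F}\ge\sqrt{\mathcal F}/2\ge\|HZ\|_{\rm F}$. On this event the matrix $F$ in Split satisfies $\operatorname{tr}(PF)/\operatorname{tr}F\ge1/2$. In both cases, $\mathbb E\operatorname{tr}(P\Gamma)\ge1/6400$.

**Step 3: Conclusion.** There are at most $2T$ calls to Refine and at most $k^k$ coarsenings. A call visits each coarsening at most once, so we may draw its coins for every coarsening in advance. For a fixed call and a fixed coarsening, the $\Gamma_r$ satisfy the assumptions of Lemma 7. Apply that lemma with $\delta=(nT)^{-4}$ and take a union bound.

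On the resulting event, the partition remains a coarsening, by induction. If half of the windows in a call satisfy (2), then every coarsening that joins $a$ and $b$ has $R^{-1}\sum_r\mathbb E\operatorname{tr}(P\Gamma_r)\ge1/12800$. Refine cannot stop at such a coarsening. The total failure probability is at most $2Tk^k(nT)^{-4}+(T+1)(nT)^{-3}\le(nT)^{-1}$. ∎

### A.3 Proof of Proposition 2

Put $x=\chi_{ab}/d$ and $y=\zeta_{ab}/d$. Then $x\le2y$, and $\|w\|_\infty\le3\rho y$ in (6). Draw independent graphs, hold each for $\tau$ steps and copy it into all layers. For each graph, draw new independent variables
$$\xi_i\in\{\pm(100y)^{-1}\},\qquad\xi_i'\in\{\pm(100x)^{-1/2}\},$$
both with mean $h_{z_i}$. Given these variables, edges are independent.

We use two constructions. In the first, the edge probabilities are (7) and $\xi'$ is not drawn. In the second, available when $x>0$, the product $h_{z_i}h_{z_j}$ in (7) is replaced by $\xi_i'\xi_j'$. If $c\le1/800$, all edge probabilities lie in $[\rho/8,5\rho/8]$, and each latent sign has probability in $[1/4,3/4]$. Chernoff's inequality gives the degree bound, so both processes belong to $\mathcal Q_z$.

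Reveal the latent variables. Changing one label between $a$ and $b$ gives a Kullback–Leibler divergence per graph of at most $C(y^2+dx^2)$ in the first construction, and at most $C(y^2+x)$ in the second. Since
$$1/\mathfrak m_{ab}\ge\max\{y^2,\ \tfrac12\min(dx^2,x)\},$$
one of these bounds is at most $C/\mathfrak m_{ab}$. Use that construction. There are at most $T/\tau+1$ graphs and $\mathfrak m_{ab}\ge1$, so the total bound is at most $\frac14\log n$ for small $c$.

Give a set $\mathcal U$ of $\lfloor\sqrt n\rfloor$ nodes uniform labels in $\{a,b\}$. Fix the other labels so that $z\in\mathcal Z$ always. Let $O_0$ contain the latent variables and edges outside $\mathcal U$. Let $O_i$ contain the latent variables of $i$ and its edges to $\mathcal U^c$, and let $O_*$ contain the edges inside $\mathcal U$.

The divergence bounds hold for every value of $O_0$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ therefore gives $p=n^{-1/4}/2$. One label affects $O_*$ with divergence $O(|\mathcal U|\log n/n)=o(1)$. By Pinsker's inequality, Lemma 8 applies. The partition $\mathcal C$ determines the labels in $\mathcal U$, so the proposition follows. ∎

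### A.4 Proofs for Appendix A.1

**Proof of Lemma 4.** (a) An entry of $\Sigma$ depends only on the communities of its indices and on whether they are equal. So $\Sigma$ is a block-constant matrix plus $\sum_a\kappa_aH_a$. If $\Sigma\succeq0$, then $0\le\kappa_a(n_a-1)\le\operatorname{tr}\Sigma$.

(b) Let $H'$ be the analogue of $H$ when $\{i\}$ is made a separate community. The argument of (a) gives $(H'g)^\top\Sigma H'g\le C\|g\|_\infty^2\operatorname{tr}\Sigma$. The matrix $H-H'$ projects onto the span of $He_i$. Hence $\|(H-H')g\|=|(Hg)_i|/\|He_i\|\le3\|g\|_\infty$. Combine the two bounds, using $\|\Sigma\|\le\operatorname{tr}\Sigma$. ∎

**Proof of Lemma 5.** (a) On a cell of size $s$, we have $Q\circ Q=(1-2/s)I+s^{-2}11^\top$. Its inverse has norm at most $2$ on both $\ell_2$ and $\ell_\infty$. Let $x$ solve $(Q\circ Q)x=-\operatorname{diag}(QXQ)$. Then $Q(X+\operatorname{diag}x)Q$ is hollow. It has the same inner product as $X$ with every hollow $Y=QYQ$, so it equals $\widetilde X$.

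We have $\|x\|_\infty\le2\|X\|$, and the absolute row sums of $Q$ are at most $2$. This gives the factor $12$. Also, $(QXQ)_{ii}$ equals the mean of $X$ over the diagonal block of the cell of $i$, minus twice the mean of row $i$ over that cell. The Cauchy–Schwarz inequality gives the bound on $\|x\|$.

(b) The first claim follows from $1_a^\top\widetilde M1_b=1_a^\top\widetilde MP1_b$. Put $M'=M+\operatorname{diag}x$ and $E=\frac12(I+Q)M'(I-Q)$. Then $M'-\widetilde M=E+E^\top$. The entry $E_{ij}$ depends only on the community of $i$ and the cell of $j$. Writing $S_c$ for the cell containing $\mathcal C_c$, we obtain
$$B_{ac}-\widetilde B_{ac}=E(a,S_c)+E(c,S_a).$$
If $S_a=S_b$, the right side contributes nothing to $\partial_{ab}$. It contributes $E(a,S_c)-E(b,S_c)$ to $B_{ac}-B_{bc}$. The rows of $\widetilde M$ sum to zero on every cell $S$, so
$$
(1_a/n_a-1_b/n_b)^\top M1_S=\big(|S|-2\cdot\mathbf 1\{S=S_a\}\big)\big(E(a,S)-E(b,S)\big).
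$$
The left side has norm at most $C\|QM(I-Q)\|_{\rm F}$, which proves the last claim. ∎

**Proof of Lemma 6.** Write $\mathsf B=PYP$, $\mathsf W=HYP$ and $\mathsf N=HYH$. Define $\mathsf W_s$ and $\mathsf N_s$ from $X_s$ in the same way. Put
$$\Lambda=\operatorname{tr}(PG)=\|YP\|_{\rm F}^2=\|\mathsf B\|_{\rm F}^2+\|\mathsf W\|_{\rm F}^2.$$

*Step 1: $\Lambda$ is large with constant probability.* The difference $YP-\mathbb EYP$ is a sum of independent centered terms $Z_s$ with $\|Z_s\|_{\rm F}^2\le4kD^2/m^2\le\mathcal E$. Therefore
$$
\mathbb E\Big\|\sum_sZ_s\Big\|_{\rm F}^4\le3\Big(\sum_s\mathbb E\|Z_s\|_{\rm F}^2\Big)^2+\sum_s\mathbb E\|Z_s\|_{\rm F}^4\le4\mathcal E^2 .
$$
It follows that $\mathbb E\Lambda^2\le(1+\sqrt2)^4\mathcal E^2\le34\mathcal E^2$. The Paley–Zygmund inequality gives $\mathbb P\{\Lambda\ge\mathcal E/2\}\ge1/136$.

*Step 2: The effect of $\mathsf N$ is small.* By Lemma 4(a), $\mathbb E\mathsf W_s=0$ and $\mathbb EY^f=\mathbb E\mathsf B^f+\sum_a\kappa_a^fH_a$. Summing the zero diagonal over $\mathcal C_a$ gives $|\kappa_a^f|(n_a-1)\le\|\mathbb E\mathsf B^f\|$. Hence $\sum_f\|\mathbb E\mathsf N^f\|^2\le C\mathcal E/n^2$, and
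$$
\mathbb E\|\mathsf N\|_{\rm F}^2\le nv/m+C\mathcal E/n.\tag{8}
$$

Put $V_{su}=\sum_f(\mathsf N_s^f-\mathbb E\mathsf N_s^f)\mathsf W_u^f$. Applying Lemma 4(a) to $\mathbb E[X_s^fHX_s^f]$ shows that $\mathbb EV_{ss}=0$. For $s\ne u$, the matrix $V_{su}$ has mean zero given either $X_s$ or $X_u$. Terms with different index sets $\{s,u\}$ are thus orthogonal in $L^2$. Moreover,
$$
\mathbb E\|V_{ss}\|_{\rm F}^2\le4D^2\,\mathbb E\|\mathsf W_s\|_{\rm F}^2,\qquad
\mathbb E\|V_{su}\|_{\rm F}^2\le2kv\,\mathbb E\|\mathsf W_u\|_{\rm F}^2\quad(s\ne u).
$$
The second bound applies Lemma 4(a) to $\mathbb E(\mathsf N_s^f-\mathbb E\mathsf N_s^f)^2$, followed by the Minkowski and Cauchy–Schwarz inequalities over $f$. Since $m^{-2}\sum_s\mathbb E\|\mathsf W_s\|_{\rm F}^2=\mathbb E\|\mathsf W\|_{\rm F}^2\le\mathcal E$, we get
$$
\mathbb E\Big\|\sum_f\mathsf N^f\mathsf W^f\Big\|_{\rm F}^2\le C\Big(\frac vm+\frac{D^2}{m^2}+\frac{\mathcal E}{n^2}\Big)\mathcal E.\tag{9}
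$$
Combine Step 1 with Markov's inequality applied to (8) and (9). For large $C_1$, with probability at least $1/200$,
$$
\Lambda\ge\mathcal E/2,\qquad\|\mathsf N\|_{\rm F}^2\le\frac{\eta n\Lambda}{4k},\qquad\Big\|\sum_f\mathsf N^f\mathsf W^f\Big\|_{\rm F}\le\frac\Lambda2 .
$$

*Step 3: The spectral measure.* Work on this event. We have
$$GP=PGP+\sum_f\mathsf W^f\mathsf B^f+\sum_f\mathsf N^f\mathsf W^f,$$
so $\|GP\|_{\rm F}\le\Lambda+\Lambda/2+\Lambda/2$. The measure $\mu(\cdot)=\operatorname{tr}(P\,\mathbf 1\{G\in\cdot\})$ has mass at most $k$, first moment $\Lambda$ and second moment at most $4\Lambda^2$. Hence
$$
\frac\Lambda2\le\int_{x>\Lambda/(2k)}x\,d\mu\le2\Lambda\,\mu\{x>\Lambda/(2k)\}^{1/2},
$$
and $\mu\{x>\Lambda/(2k)\}\ge1/16$. Since $\operatorname{tr}G\le2\Lambda+\|\mathsf N\|_{\rm F}^2$, at most $4k+\eta n/2\le\eta n$ eigenvalues exceed $\Lambda/(2k)$. The projector $\Pi$ retains all of them, so $\operatorname{tr}(P\Pi)\ge1/16$. ∎

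**Proof of Lemma 7.** Except in the lower bound on $R$, constants in this proof do not depend on $\eta$. Put $\bar\Gamma=R^{-1}\sum_r\mathbb E\Gamma_r$ and $\Gamma'=(2/R)\sum_{r\in I_2}\mathbb E\Gamma_r$.

*Step 1: No community is divided.* Condition on the coins and on the matrices in $I_1$. Put $g_0=(I-H)g$. The entries of $\Gamma_rg_0$ have the same law within a community, so $\mathbb E(\Gamma_rg_0)_i^2\le k$. Lemma 4(b), applied to $\mathbb E[\Gamma_re_ie_i^\top\Gamma_r]$, gives
$$\mathbb E(\Gamma_rHg)_i^2\le C\,\mathbb E(\Gamma_r)_{ii}\le C\eta.$$
The function $\psi$ is $1$-Lipschitz and satisfies $|x-\psi(x)|\le\sqrt\eta\,x^2$. Thus $|\mathbb Ey_i-(\Gamma'g_0)_i|\le C\sqrt\eta$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$
\max_i|y_i-(\Gamma'g_0)_i|\le C\sqrt\eta.\tag{10}
$$
The vector $\Gamma'g_0$ is constant on communities. So no community is divided when $2C\sqrt\eta\le\eta^{1/4}$.

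*Step 2: A cut is made.* The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) states that an average of $R$ independent centered symmetric $n\times n$ matrices of norm at most $2$ has norm above $\eta$ with probability at most $2ne^{-R\eta^2/32}$. With probability at least $1-\delta/2$, both $\widehat\Gamma$ and $\Gamma'$ are therefore within $\eta$ of $\bar\Gamma$.

Put $\Sigma=P\bar\Gamma P$. Lemma 4(a) gives $\|\bar\Gamma-\Sigma\|\le2k\eta$, and the hypothesis gives $\|\Sigma\|\ge10^{-5}/k$. For small $\eta$, the eigenvector equation for $u$ then yields $\|u-Pu\|\le C\eta$ and $\|\Sigma u\|\ge\|\Sigma\|-C\eta$.

The entries of $\sqrt{n/k}\,Pu$ lie in $[-1,1]$, so clipping cannot increase the distance to this vector. Hence $\|g-\sqrt{n/k}\,Pu\|\le C\eta\sqrt n$. Since $\bar\Gamma g_0=\Sigma g$, it follows that $\|\Gamma'g_0\|\ge c\sqrt n$.

The vector $\Gamma'g_0$ sums to zero on each cell, so its range on some cell is at least $c$. It takes at most $k$ values there. By (10), the $y_i$ on that cell have a gap of at least $c/k-C\sqrt\eta$, which exceeds $\eta^{1/4}$ for small $\eta$. ∎

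**Proof of Lemma 8.** Write $P_r=pP_0+(1-p)P'_r$ for $r\in\{a,b\}$. Call $i$ erased if $O_i$ is drawn from $P_0$. For fixed $M$, at least $M$ nodes are erased with probability $1-o(1)$. Reveal the erased set and all labels except those of its first $M$ nodes. Before $O_*$ is seen, these $M$ labels are uniform. The $2^M$ possible laws of $O_*$ are within $o(1)$ of one another. The success probability is thus at most $2^{-M}+o(1)$. Let $M\to\infty$. ∎

## B Technical details for results in Section 3

Constants may now depend on all the fixed parameters of Section 3. All $o(1)$ terms are uniform over $z\in\mathcal Z$ and $\mathbb P\in\mathcal P_z$.

### B.1 Additional results

**Lemma 9.** *Outside an event of probability $o(1)$, the tuples $X_1,\dots,X_N$ can be coupled to equal independent copies of an invariant tuple $X$ with absolute row sums at most $CD$. For $i\ne j$,*
$$
\mathbb EX_{ij}=\frac\sigma n\beta_{z_iz_j},\qquad\mathbb EX_{ij}X_{ij}^\top\preceq\frac{1+o(1)}nI,
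$$
*where $\|\beta_{ab}\|\le C$ for all $a,b$, and $\|\partial_{ab}\beta\|^2\ge8\lambda q_{ab}-o(1)$ for $a\ne b$.*

**Lemma 10.** *Let $X$ be as in Lemma 9, and suppose that a coarsening satisfies*
$$\mathbb E\|\widetilde XP\|_{\rm F}^2\le C.\tag{11}$$
*Then (a) $\mathbb E\widetilde X_{ij}\widetilde X_{ij}^\top\preceq(1+o(1))I/n$, and (b) $\mathbb E\langle\Psi,H\widetilde X^fH\rangle^2\le C'\|\Psi\|_{\rm F}^2/n$ for every deterministic matrix $\Psi$.*

**Lemma 11** (Brailovskaya and van Handel, 2024, Section 2.3.2). *Let $Z$ be a sum of independent centered symmetric $n\times n$ matrices, each of norm at most $r$. Put $s^2=\|\mathbb EZ^2\|$ and $v^2=\sup_{\|\Psi\|_{\rm F}\le1}\mathbb E\langle\Psi,Z\rangle^2$. Then, for an absolute constant $C$,*
$$
\mathbb E\|Z\|\le2s+C\big\{(vs)^{1/2}\log^{3/4}n+r^{1/3}s^{2/3}\log^{2/3}n+r\log n\big\}.
$$

### B.2 Proof of Theorem 3, part 1

Use the independent copies of Lemma 9. At each stage, condition on the earlier stages.

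**Step 1: Stage I gives (11).** Put $m=\lceil D^2\rceil$. For any coarsening, an average of $m$ centered tuples has $\mathcal E\ge\mathbb E\|\widetilde XP\|_{\rm F}^2/m$. The lower bound on $\mathcal E$ required by Lemma 6 is at most $C/m$. So if (11) fails for a sufficiently large constant, Lemmas 6 and 7 show that Split makes a cut with probability $1-o(1)$.

Take a union bound over coarsenings. With probability $1-o(1)$, Stage I returns a coarsening satisfying (11). It uses $O(D^2\log n)=O(D^2\sigma^2N)=o(N)$ blocks.

**Step 2: Stage II makes $o(n)$ errors.** Let $Y$ be the average of the $N_1=\lceil\nu N\rceil$ centered tuples. Note that $1/N_1\le\sigma^2/(\nu\log n)$. By (11), $\mathbb E\|(Y-\mathbb EY)P\|_{\rm F}^2\le C/N_1=o(\sigma^2)$.

Apply Lemma 11 to $Z=H(Y^f-\mathbb EY^f)H$. Lemmas 4(a), 10(b) and 5(a) give $s^2\le C/N_1$, $v^2\le C/(nN_1)$ and $r\le CD/N_1$, respectively. Thus
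$$
\mathbb E\|Z\|\le C\sigma\big\{(\nu\log n)^{-1/2}+(D\sigma/\nu^2)^{1/3}+D\sigma/\nu\big\}=o(\sigma).
$$
Since $Y=QYQ$ and $Q=P+H$, we conclude that $\|Y^f-\mathbb EY^f\|=o_{\mathbb P}(\sigma)$.

Write $\mathbb E\widetilde X_{ij}=\sigma\widetilde\beta_{z_iz_j}/n$ for $i\ne j$. The $\widetilde\beta_{ab}$ are bounded, because centering contracts the Frobenius norm. Filling the diagonal by the same formula changes each component by $O(\sigma/n)$ in spectral norm and gives it rank at most $K$. The rank-$K$ approximations are therefore within $o_{\mathbb P}(\sigma)$ of these matrices in Frobenius norm.

Within a cell, $\partial_{ab}\widetilde\beta=\partial_{ab}\beta$ by Lemma 5(b). So the $K$ population representations are at least $c\sigma/\sqrt n$ apart, with the cell coordinates separating different cells. Constant-factor $K$-means misassigns at most a constant times the total squared error divided by the squared separation, provided that this number is below the smallest community size (Lei and Rinaldo, 2015, Lemma 5.3).

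After relabeling, with probability $1-o(1)$, we thus have $|\widehat{\mathcal C}_a\triangle\mathcal C_a|=o(n)$, and $\widehat{\mathcal C}_a$ lies in the cell of $\mathcal C_a$.

**Step 3: Moments in Stage III.** Fix $a\ne b$ in one cell and write $q=q_{ab}$. Then $g=Qg$, $\|g\|_\infty\le C$ and $\|g\|^2/n=q+o(1)$.

For distinct $i\in\mathcal C_x$, $u\in\mathcal C_r$ and $j\in\mathcal C_y$, put $\Omega_{xry}=n^2\,\mathbb E\widetilde X_{iu}\widetilde X_{uj}^\top$. These matrices are bounded. Indeed, $\widetilde X1_x=\widetilde XP1_x$, so (11) and invariance give $\mathbb E\|(\widetilde X1_x)_u\|^2\le C$. Expanding $\mathbb E(\widetilde X1_x)_u(\widetilde X1_y)_u^\top$ gives $(\alpha_x\alpha_y+o(1))\Omega_{xry}$ plus diagonal terms, whose sum is bounded by Lemma 10(a).

For $r\in\{a,b\}$, define
$$\Xi_r=\Omega_{ara}-\Omega_{arb}-\Omega_{bra}+\Omega_{brb}.$$
Separating the diagonal terms in the same way gives, for every $i\in\mathcal C_r$,
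$$
\mathbb E\,\Phi_i^{(1)}\Phi_i^{(1)\top}\preceq(q+o(1))I+\Xi_r.\tag{12}
$$

Next, $\mathbb E\Phi^{(1)}_i=\sigma(\widetilde\beta_{z_ia}-\widetilde\beta_{z_ib}+o(1))$, and the part of $\mathbb E\Phi_i^{(2)}$ indexed by $r$ equals $\alpha_r(\Omega_{z_ira}-\Omega_{z_irb})+o(1)$. These two means depend on $i$ only through $z_i$, apart from errors $O(\sigma/n)$ and $O(1/n)$ caused by excluding the index $i$ from the sums. Hence $\mathbb E\Phi_i=\mathsf m_{z_i}+o(\sigma)$, for vectors that satisfy
$$
\|\mathsf m_a-\mathsf m_b\|\ge\sigma\max\Big\{\sqrt{8\lambda q}-o(1),\ \ \omega\big(\max_r\alpha_r\|\Xi_r\|-o(1)\big)\Big\}.\tag{13}
$$
The same matrices $\Xi_r$ appear in (12) and (13). Any excess variance therefore produces a large separation of the means.

It remains to show that the quadratic statistic adds little noise:
$$\mathbb E\|\Phi_i^{(2)}\|^2\le CD^2.\tag{14}$$
By the row sum bound and the Cauchy–Schwarz inequality,
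$$
\mathbb E\Big(\sum_{u\in\widehat{\mathcal C}_r}\widetilde X_{iu}^f(\widetilde X^{f'}g)_u\Big)^2\le CD\,g^\top\Sigma_ig,\qquad
\Sigma_i=\mathbb E\sum_{u=1}^n|\widetilde X^f_{iu}|\,\widetilde X^{f'}e_ue_u^\top\widetilde X^{f'}.
$$
Both $\operatorname{tr}\Sigma_i$ and $(Pg)^\top\Sigma_iPg$ are constant as $i$ ranges over a community. Their sums over $i$ are at most $CDn$, by the row sum bound, Lemma 10(a) and (11). So each is at most $CD$. Since $g=Pg+Hg$, Lemma 4(b) gives $g^\top\Sigma_ig\le CD$. The omitted term with $j=i$ is bounded by $CD^2$ and has bounded mean absolute value, so its second moment is at most $CD^2$. This proves (14).

**Step 4: Classification.** Since $\omega\sigma D\to0$, we have $\|\Phi_i\|\le CD$. By (12) and (14), for $i\in\mathcal C_a\cup\mathcal C_b$, the variance of $\Phi_i$ in any unit direction is at most $V=q+\max_r\|\Xi_r\|+o(1)$, which is bounded. Stage III has $(1-o(1))N$ blocks, and $D\sigma\to0$. For any constant $x>0$ and deterministic unit vector $u$, Bernstein's inequality therefore gives
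$$
\mathbb P\{|\langle u,\bar\Phi_i-\mathsf m_{z_i}\rangle|>x\sigma\}\le2n^{-(1-o(1))x^2/(2V)}.\tag{15}
$$

Let $u$ be the direction of $\mathsf m_a-\mathsf m_b$, and fix $1<\lambda_1<\lambda_2<\lambda$. There are two cases.

- If $\max_r\|\Xi_r\|\le(\lambda_1-1)q$, take $x^2=2\lambda_2q$. Then (15) is at most $n^{-\lambda_2/\lambda_1+o(1)}$.
- Otherwise, (13) gives $\|\mathsf m_a-\mathsf m_b\|\ge c\omega\sigma$. Take $x$ to be a constant large enough that (15) is $o(1/n)$.

In both cases, with probability $1-o(1)$, all $i\in\mathcal C_a\cup\mathcal C_b$ satisfy
$$
|\langle u,\bar\Phi_i-\mathsf m_{z_i}\rangle|\le\tfrac12\|\mathsf m_a-\mathsf m_b\|-c\sigma,\qquad\|\bar\Phi_i-\mathsf m_{z_i}\|\le C\sigma.\tag{16}
$$
The second bound applies (15) to each coordinate.

Finally, $\mathbb E\|\bar\Phi_i-\mathsf m_{z_i}\|^2\le C/N+o(\sigma^2)=o(\sigma^2)$. By Markov's inequality, with probability $1-o(1)$, all but $o(n)$ of these vectors are within $o(\sigma)$ of $\mathsf m_{z_i}$. Thus $\|\widehat{\mathsf m}_r-\mathsf m_r\|=o(\sigma)$, and the direction of $\widehat{\mathsf m}_a-\widehat{\mathsf m}_b$ is $u+o(1)$. The margin in (16) absorbs these errors. At every node, the true community therefore wins all its comparisons. ∎

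### B.3 Proof of Theorem 3, part 2

**Step 1: The least favorable process.** Let $a,b$ attain the maximum in $T_*$, and put $s_n=(n\rho)^{-1/4}$. Then $s_n\to0$ and $\varepsilon/s_n\to0$. Independently for all $i$, $l$ and $t\in\mathbb Z$, draw $\xi^t_{i,l}\in\{\pm s_n/\varepsilon\}$ with mean $h_{z_i}$. Given these variables, independently at each time, set the edge $(i,j,l)$ to one or to zero with respective probabilities
$$\theta_l+\rho\varepsilon\,U_l[\xi_l^t]_{ij}\qquad\text{and}\qquad\mu_l+\varepsilon\,V_l[\xi_l^t]_{ij},$$
and otherwise leave it unchanged. Here we use the notation (7). These probabilities are uniformly $\theta_l(1+o(1))$ and $\mu_l(1+o(1))$.

The process is stationary and invariant. The latent variables are independent across times and layers, so averaging over them gives exactly the marginals of Definition 2. Each edge is reset with probability at least $c$ at every step. All edges are therefore reset within $\tau$ steps, except with probability $n^2L(1-c)^\tau$. This gives condition 2 of Definition 1. Given the latent variables, edges are independent and present with probability $O(\rho)$, which gives condition 3. So the process lies in $\mathcal P_z$.

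For a balanced planted partition, $w=0$ in (6), and this process has independent edges.

By the same reset bound, we may instead start at time $-\tau$ from independent Bernoulli$(p_l)$ edges, at a cost of $o(1)$ in total variation. Reveal all edges and latent variables from that time onward. Note that $\tau=o(T)$.

Fix $\lambda<\lambda_1<\lambda_2<1$ and take $|\mathcal U|=\lfloor n^{(1+\lambda_2)/2}\rfloor$. Define the labels and $O_0,O_i,O_*$ as in Appendix A.3. One label affects $O_*$ with divergence $O(|\mathcal U|T\rho\varepsilon^2)=O(|\mathcal U|\log n/n)=o(1)$.

**Step 2: Overlap of the two laws.** Fix $O_0$. Let $P_*$ be the law of $O_i$ when $h_{z_i}$ is replaced by $(h_a+h_b)/2$. List the binary variables of $O_i$ in the order in which they are generated. If one has conditional mean $x$ under $P_*$, then its conditional means under $P_a$ and $P_b$ are $x\pm\delta/2$, with $|\delta|=o(x(1-x))$ uniformly. Put $\mathcal I=\sum\delta^2/\{x(1-x)\}$, summing over all these variables.

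The latent variables contribute $O(T\varepsilon^2/s_n^2)=o(\log n)$ to $\mathcal I$. For an edge to node $j$, the value of $|\delta|$ is $|h_{z_j}\partial_{ab}\mathbf W_{:,:,l}|$ in state zero and $|h_{z_j}\partial_{ab}\mathbf M_{:,:,l}|$ in state one.

Given all latent variables, an edge is in state one with probability $p_l(1+o(1))$ at every time. This holds because each update replaces that probability by a convex combination of itself and a number of the form $p_l(1+o(1))$. Since $\sum_c\alpha_ch_c^2=1/q_{ab}$, we obtain
$$
\mathbb E_*\mathcal I=(1+o(1))\frac{nTI_{ab}}{q_{ab}}+o(\log n)=(8\lambda+o(1))\log n .
$$

A Taylor expansion of the Bernoulli divergence gives, for $r\in\{a,b\}$,
$$\log\frac{dP_*}{dP_r}=(1+o(1))\frac{\mathcal I}8+\mathcal M_r,$$
where $\mathcal M_r$ is a sum of martingale differences under $P_*$ with $\mathbb E_*\mathcal M_r^2\le C\log n$. Markov's inequality gives $P_*\{\mathcal I\le8\lambda_1\log n\}\ge1-\lambda/\lambda_1-o(1)$. By Chebyshev's inequality, both log-likelihood ratios are then at most $\lambda_2\log n$ on an event of $P_*$-probability at least $c$. Therefore
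$$1-\mathrm{TV}(P_a,P_b)=\int\min(dP_a,dP_b)\ge c\,n^{-\lambda_2},$$
uniformly in $O_0$. Since $|\mathcal U|n^{-\lambda_2}\to\infty$, Lemma 8 completes the proof. ∎

### B.4 Proofs for Appendix B.1

**Proof of Lemma 9.** Fix a pair of nodes and use the filtration generated by that pair. Each score in (5) is a martingale difference plus a predictable term. The $2L$ martingale differences are uncorrelated and have variances $1+O(\varepsilon)$. The predictable terms have $L^2$ norm $O(\varepsilon)$. Since $\varepsilon\sqrt\ell\to0$, the second moment bound follows.

For a pair in communities $a,b$, the means of the two scores are
$$
\rho\varepsilon(U_l)_{ab}\sqrt{\frac{1-p_l}{\theta_l(1-\theta_l)}}\qquad\text{and}\qquad\varepsilon(V_l)_{ab}\sqrt{\frac{p_l}{\mu_l(1-\mu_l)}},
$$
each up to an error $O(\varepsilon^2\sqrt\rho)$. The vector $\beta_{ab}$ is $\sqrt{n\ell}/\sigma$ times the vector of these means. As $N\ell=(1-o(1))T$, it is bounded, and
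$$\|\partial_{ab}\beta\|^2=(1+o(1))\,nTI_{ab}/\log n\ge8\lambda q_{ab}-o(1).$$

Replace $X_s$ by zero if the degree bound fails in its block. The absolute row sums are then at most $C\ell n\sqrt\rho/\sqrt{n\ell}=CD$. The second moment matrices can only decrease. The means change by $O(n^{-1/2}(nT)^{-3/2})=o(\sigma/n)$. Stationarity and condition 2 of Definition 1 give the coupling. ∎

**Proof of Lemma 10.** (a) By linearity, it suffices to treat one combination of the components with a unit coefficient vector, which we again call $X$. By Lemma 5(a), $H\widetilde XH=HXH+H(\operatorname{diag}x)H$. Also, $\|\widetilde X-H\widetilde XH\|_{\rm F}\le\sqrt2\|\widetilde XP\|_{\rm F}$. Since $H$ is block diagonal, the submatrices on $\mathcal C_a\times\mathcal C_b$ satisfy
$$
\|\widetilde X_{[a,b]}\|_{\rm F}\le\|X_{[a,b]}\|_{\rm F}+C\|X\|_{\rm F}/\sqrt n+\sqrt2\|\widetilde XP\|_{\rm F}.
$$
The right side has $L^2$ norm at most $\sqrt{(1+o(1))n_an_b/n}+C$. All off-diagonal entries of the submatrix have the same law, which proves (a).

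(b) We may take $\Psi$ symmetric with $\Psi=H\Psi H$. Write $\Psi=\Psi'+\sum_at_aH_a$, where $\Psi'$ is orthogonal to every $H_a$. Then $t_a^2\le C\|\Psi\|_{\rm F}^2/n$. Since $\widetilde X^f$ is hollow,
$$|\langle H_a,\widetilde X^f\rangle|=|1_a^\top\widetilde X^f1_a|/n_a\le\|\widetilde X^fP\|.$$
By (11), the terms $t_aH_a$ satisfy the required bound.

The rows of $\Psi'$ sum to zero on each community, and so does its diagonal. The moment $\mathbb E\widetilde X^f_{ij}\widetilde X^f_{i'j'}$ is $O(1/n)$ by (a). It depends only on the four communities and on which indices coincide. By inclusion–exclusion, it is a combination of boundedly many indicators with coefficients $O(1/n)$. Each indicator prescribes the four communities and some equalities among the indices, with no inequalities.

Sum $\Psi'_{ij}\Psi'_{i'j'}$ against one such indicator. The result is zero if some index is tied to no other, or if the equalities are exactly $i=j$ and $i'=j'$. In the remaining cases its absolute value is at most $\|\Psi'\|_{\rm F}^2$. This proves (b). ∎
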